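# LIMIT LAWS AND LAST PASSAGE TIMES OF CONVEX MINIMUM CONTRAST ESTIMATORS WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider vector estimators that minimise a convex $U$-statistic contrast over a closed convex set. We assume a unique population minimiser, local second moments and a non-degenerate score, but no differentiability. We find all limit laws of the estimation error under scalar norming, and their domains of attraction. Convergence in distribution to a non-zero limit, at any rate, by itself implies a non-linear Bahadur-type representation and an exact law of the iterated logarithm. If the limit is unbounded, it also implies that the normalised last passage time and its mean converge. Whether or not a limit law exists, the last passage time is asymptotically bracketed by two Brownian ones. An example shows that non-degeneracy cannot be dropped.

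2020 *Mathematics subject classification*: primary 62F12; secondary 60F15, 60F17, 62L12.
*Keywords and phrases*: minimum contrast estimator, last passage time, domain of attraction, law of the iterated logarithm, monotone transport.

## 1. Introduction

Consider independent, identically distributed observations $X_1,X_2,\ldots$, and write $Z=(X_1,\ldots,X_m)$. Let $q(\theta,Z)$ be a real contrast, convex in $\theta\in\mathbb R^d$ and measurable and symmetric in the observations. Put

$$Q(\theta)=Eq(\theta,Z),\qquad Q_n(\theta)=\binom nm^{-1}\sum_{1\le i_1<\cdots<i_m\le n}q(\theta,X_{i_1},\ldots,X_{i_m}).$$

The parameter $\theta_0$ minimises $Q$ over a closed convex set $\Theta$, and its estimator $\theta_n$ minimises $Q_n$ there. The $L_1$ and Oja medians, geometric quantiles, $U$-quantiles and Hodges–Lehmann estimators are of this form. The *last passage time*

$$\tau_\epsilon=\sup\{n\ge m:|\theta_n-\theta_0|>\epsilon\}$$

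is the sample size after which accuracy $\epsilon$ is never lost again.

Bose and Chatterjee [2], building on Niemiro [15], Bose [1] and Stute [19], proved a Bahadur representation, a law of the iterated logarithm and a limit theorem for $\epsilon^2\tau_\epsilon$. Their aim was to bring non-smooth estimators within reach of sequential methods. They allow $q$ to be non-smooth, but $Q$ must have a positive definite Hessian at $\theta_0$. Hjort and Fenstad [9] and Grønneberg and Hjort [8] likewise reach last passage times through linear approximation. The Hessian, however, depends on the unknown distribution. Even for the median, the condition fails if the density vanishes, jumps or is infinite at $\theta_0$.

For $d=1$, the limit laws that can then occur were found by Smirnov [18] for quantiles and by Ferger [6] for minimisers of convex $U$-processes. In that case the position of $\theta_n$ relative to a point is decided by the sign of a single $U$-statistic, a device that is not available for $d\ge2$. The results we know for vector parameters give sufficient conditions for convergence in distribution; see Hjort and Pollard [10], Knight [12] and, for constrained problems, Brunel [3]. Brunel, Dalalyan and Schreuder [4] give upper bounds of iterated logarithm type when $Q$ grows at least quadratically.

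We remove all smoothness and growth conditions on $Q$, in every dimension, keeping only uniqueness of $\theta_0$, local second moments and non-degeneracy of the score. The inverse Hessian is replaced by the subdifferential of the convex conjugate $Q^*$, the map used by Chaudhuri [5] and Koltchinskii [13] as a multivariate quantile function. Theorem 2.1 gives a necessary and sufficient condition for $(\theta_n-\theta_0)/\epsilon_n$ to converge in distribution, for scalars $\epsilon_n\to0$. It also identifies all limits and gives the representation. Theorem 2.2 is the law of the iterated logarithm, and Theorem 2.3 concerns last passage times.

The proofs, in Section 3, have three main ingredients. John's ellipsoid theorem yields an affine invariant substitute for the usual convexity lemma [10, 15]. Monotonicity of subgradients shows that the scores which produce a large error come with cones attached, so Brownian motion cannot miss them. Finally, McCann's uniqueness theorem for monotone transport recovers the local shape of $Q^*$ from the limit law.

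## 2. Results

The estimator $\theta_n$ is any measurable minimiser of $Q_n$ on $\Theta$, with $|\theta_n|=\infty$ if there is none. We take $\sup\emptyset=0$ for last passage times. The first three conditions are as follows.

(I) $q(\cdot,Z)$ is finite and convex on $\mathbb R^d$ for every $Z$.

(II) $Q$ is finite and has a unique minimiser $\theta_0$ on $\Theta$.

(III) $E[q(\theta,Z)-q(\theta_0,Z)]^2<\infty$ for all $\theta$ in a neighbourhood of $\theta_0$ in $\mathbb R^d$.

Write $Q'(\theta_0;u)$ and $q'(\theta_0;u,Z)$ for the one-sided directional derivatives. Let $K$ be the set of $u$ in the closure of $\bigcup_{t>0}t(\Theta-\theta_0)$ for which $Q'(\theta_0;u)=0$. A *score* is a symmetric measurable subgradient $g(Z)$ of $q(\cdot,Z)$ at $\theta_0$ such that, almost surely,

$$q'(\theta_0;u,Z)=g(Z)\cdot u\quad\text{for all }u\in K.$$

A score always exists (Lemma 3.1). If $Q$ is differentiable at $\theta_0$, it is almost surely the gradient of $q$. We fix a score and assume

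(IV) $K\ne\{0\}$, and $V=\operatorname{Var}E[g(Z)\mid X_1]$ is positive definite.

The case $K=\{0\}$ is trivial. The strong law and convexity give $Q_n'(\theta_0;\cdot)\to Q'(\theta_0;\cdot)$ uniformly on the unit sphere, so in that case $\theta_n=\theta_0$ eventually, almost surely.

Let $U_nh$ denote the $U$-statistic with kernel $h$, and put

$$Y_n=Eg(Z)-U_ng,\qquad \Sigma=m^2V,\qquad \|z\|=(z\cdot\Sigma^{-1}z)^{1/2}.$$

Let $B$ be Brownian motion in $\mathbb R^d$ with covariance $\Sigma$. Define

$$Q^*(z)=\sup_{\theta\in\Theta}\{z\cdot(\theta-\theta_0)-Q(\theta)+Q(\theta_0)\}.$$

For a convex function $\Psi$, let $|\partial\Psi|(z)$ be the supremum of the Euclidean norms of its subgradients at $z$, or $\infty$ if there are none. If $\Psi$ is finite, $\nabla\Psi$ denotes any measurable choice of subgradient. Set $\rho=|\partial Q^*|$. Thus $\rho(z)$ measures how far the minimiser moves when $Q(\theta)$ is replaced by $Q(\theta)-z\cdot\theta$.

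**THEOREM 2.1.** *Assume* (I)–(IV) *and let* $0<\epsilon_n\to0$. *Then* $(\theta_n-\theta_0)/\epsilon_n$ *converges in distribution if and only if*

$$\Psi_n(z)=\frac{\sqrt n}{\epsilon_n}\,Q^*\!\left(\frac z{\sqrt n}\right)$$

*converges pointwise to a finite function* $\Psi$. *In that case the limit* $\xi$ *has the following properties.*

(i) $\xi$ *has the law of* $\nabla\Psi(B_1)$, *and no other finite convex function vanishing at* $0$ *has this property. Moreover,*

$$\theta_n-\theta_0=\epsilon_n\nabla\Psi(\sqrt n\,Y_n)+o_P(\epsilon_n).\tag{2.1}$$

(ii) *If* $P(\xi\neq0)>0$, *there is a* $\beta\ge0$ *such that* $\Psi(tz)=t^{1+\beta}\Psi(z)$ *for* $t>0$, *and* $\epsilon_k/\epsilon_n\to t^{-\beta/2}$ *whenever* $n\to\infty$ *and* $k/n\to t\in(0,\infty)$. *We have* $\beta>0$ *if and only if* $\xi$ *is unbounded.*

*Conversely, for every positive definite* $\Sigma$, *every finite convex* $\Psi\ge0$ *that is not identically zero and is positively homogeneous of degree at least one arises in this way.*

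We say that *the estimator has a limit law* if it converges as in Theorem 2.1 with $P(\xi\ne0)>0$. Put

$$a_n=\left(\frac{2\log\log n}{n}\right)^{1/2},\qquad \bar\rho(a)=\max_{\|z\|\le a}\rho(z).$$

**THEOREM 2.2.** *Assume* (I)–(IV).

(i) *For every* $\delta\in(0,1)$, *almost surely,*

$$\begin{aligned}|\theta_n-\theta_0|&\le(1+\delta)\,\bar\rho((1+\delta)a_n)&&\text{for all large }n,\\ |\theta_n-\theta_0|&\ge(1-\delta)\,\bar\rho((1-\delta)a_n)&&\text{for infinitely many }n.\end{aligned}$$

(ii) *Suppose the estimator has a limit law, and let* $b_n=\epsilon_{\lceil a_n^{-2}\rceil}$. *Then, almost surely,*

$$\limsup_{n\to\infty}\frac{|\theta_n-\theta_0|}{b_n}=\max_{\|z\|\le1}|\partial\Psi|(z).$$

*If* $\Psi$ *is differentiable, then also* $\theta_n-\theta_0=b_n\nabla\Psi(Y_n/a_n)+o(b_n)$ *almost surely.*

The Gaussian counterpart of $Q_n$ is $Q(\theta)-\theta\cdot B_t/t$. Its last passage time is

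$$L_\epsilon=\sup\{t>0:\rho(B_t/t)\ge\epsilon\}.$$

**THEOREM 2.3.** *Assume* (I)–(IV).

(i) *For every* $\delta\in(0,1)$ *and all sufficiently small* $\epsilon$,

$$P(L_{(1+\delta)\epsilon}\ge n)-\delta\le P(\tau_\epsilon\ge n)\le P(L_{(1-\delta)\epsilon}\ge n)+\delta\quad\text{for all }n\ge1,$$

*and*

$$(1-\delta)EL_{(1+\delta)\epsilon}\le E\tau_\epsilon\le(1+\delta)EL_{(1-\delta)\epsilon}<\infty.$$

(ii) *Suppose the estimator has a limit law with* $\xi$ *unbounded. Let* $n(\epsilon)=\min\{n:\epsilon_n\le\epsilon\}$. *Then, as* $\epsilon\to0$,

$$\frac{\tau_\epsilon}{n(\epsilon)}\Rightarrow L=\Big(\max_{0\le t\le1}|\partial\Psi|(B_t)\Big)^{2/\beta},\qquad \frac{E\tau_\epsilon}{n(\epsilon)}\to EL\in(0,\infty).$$

**REMARK.** By Theorem 2.1(i), the law of $\xi$ and the matrix $\Sigma$ determine the law of $L$. Suppose, for instance, that $\xi$ is $N(0,\Delta)$ with $\Delta\ne0$. Then $\nabla\Psi(z)=Sz$, where $S$ is the symmetric non-negative solution of $S\Sigma S=\Delta$. Hence $L$ has the law of $\max_{t\le1}|\Delta^{1/2}W_t|^2$, with $W$ a standard Brownian motion.

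In particular, let $\Theta=\mathbb R^d$ and let $Q$ have a positive definite Hessian $H$ at $\theta_0$. Then we may take $\epsilon_n=n^{-1/2}$ and $\Psi(z)=z\cdot H^{-1}z/2$. This gives Corollary 2.1 and Theorem 2.2 of [2] with second moments only, and without the rate conditions (VII) and (VIII) imposed there. (The factor $H^{-1}$ is missing from the printed statement of that theorem.) Unlike [2], we claim no rate for the remainder in the representation.

The positivity of $V$ is needed.

**PROPOSITION 2.1.** *There is a contrast with* $m=1$ *and* $\Theta=\mathbb R^2$ *that satisfies* (I)–(III), *has* $K\ne\{0\}$ *and* $V$ *of rank one, and for which* $\sqrt n(\theta_n-\theta_0)$ *has a non-zero normal limit while* $P(\tau_\epsilon\ge\epsilon^{-3})\to1$ *as* $\epsilon\to0$.

## 3. Proofs

After a translation and a subtraction, $\theta_0=0$ and $q(0,Z)=0$. Constants $c,C$ may change from line to line. We use the following fact [17, Theorems 10.8 and 24.5].

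(R) If finite convex functions $\Phi_n$ converge pointwise to a finite $\Psi$ on an open convex set, they converge locally uniformly. If also $z_n\to z$ in that set and $u_n\in\partial\Phi_n(z_n)$, then $\operatorname{dist}(u_n,\partial\Psi(z))\to0$.

On a cube centred at $0$, the function $|q(\cdot,Z)|$ is bounded by its largest value at a vertex. By (III) and convexity, $q(\cdot,Z)$ therefore has a square integrable Lipschitz constant $\Lambda=\Lambda(Z)$ on a fixed ball about $0$. We always take $\epsilon$ smaller than the radius of this ball, and write $\Theta_\epsilon=\{\theta\in\Theta:|\theta|\le\epsilon\}$.

**LEMMA 3.1.** *Under* (I)–(III) *a score exists. For any score, let* $D_\theta=q(\theta,Z)-g(Z)\cdot\theta$. *Then* $|D_\theta|\le2\Lambda\epsilon$ *for* $\theta\in\Theta_\epsilon$, *and*

$$\omega(\epsilon,b)=\sup\{\epsilon^{-2}ED_\theta^2:\theta\in\Theta_\epsilon,\ Q(\theta)\le\epsilon b\}\to0\quad\text{as }\epsilon,b\to0.$$

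PROOF. Write $q'(u)=q'(0;u,Z)$. This function is sublinear and has mean $Q'(0;u)$, which is non-negative on the closed cone generated by $\Theta$. So $K$ is a closed convex cone. For $u,v\in K$, the non-negative variable $q'(u)+q'(v)-q'(u+v)$ has mean zero. By continuity, $q'$ is almost surely additive on all of $K$.

Fix $u_0$ in the relative interior of $K$. Let $g$ be the subgradient of least norm among those with $g\cdot u_0=q'(u_0)$. For $u\in K$ and small $s>0$, we have $u_0-su\in K$, and

$$g\cdot u_0=q'(u_0-su)+sq'(u)\ge g\cdot(u_0-su)+sq'(u).$$

Hence $q'(u)\le g\cdot u$. The reverse inequality holds for every subgradient, so $g$ is a score.

The bound on $D_\theta$ is clear. Now take $\epsilon_j\to0$ and $\theta_j\in\Theta_{\epsilon_j}$ with $Q(\theta_j)/\epsilon_j\to0$. Along a subsequence, $\theta_j/\epsilon_j\to u$. Then $q(\theta_j,Z)/\epsilon_j\to q'(u)$, with domination by $\Lambda$. Taking means shows that $u\in K$. Thus $D_{\theta_j}/\epsilon_j\to0$ almost surely and in $L^2$. □

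The point of the next lemma is that $N$ does not depend on the shape of $F$.

**LEMMA 3.2.** *For* $\eta\in(0,1)$ *there is an* $N=N(d,\eta)$ *with the following property. Let* $F$ *be continuous and convex on a non-empty compact convex set* $A\subset\mathbb R^d$, *and let* $h>0$. *There is a set* $S\subset\{F\le\min F+h\}$ *of at most* $N$ *points such that every finite convex* $f$ *on* $A$ *with* $|f-F|\le\eta h/4$ *on* $S$ *satisfies* $|\inf f-\min F|\le\eta h$.

PROOF. We may assume that $\min F=0$, that $h=1$ and, by working in its affine hull, that $A$ has interior points. Let $\theta^*$ minimise $F$. The set $\{F\le1\}$ contains a homothetic copy of $A$, so it is a convex body. By John's theorem [11], in suitable affine coordinates it contains a unit ball and lies in the concentric ball of radius $d$. Shrinking by $1/2$ about $\theta^*$ maps it into $\{F\le1/2\}$. We can therefore place the origin so that

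$$\{|\theta|\le1/2\}\subset\{F\le1/2\},\qquad \{F\le1\}\subset\{|\theta|\le2d\}.$$

Put $s=\eta/4$ and $\zeta=s/(2\sqrt d)$. Let $S$ consist of $\theta^*$, the coordinate points $\pm e_i/2$, a $\zeta$-net in $\{F\le1\}$ and a $\zeta$-net in $\{F=1\}$. Its size can be bounded in terms of $d$ and $\eta$. If $|f-F|\le s$ on $S$, then $\inf f\le s$. Also, by convexity, $f(p)\le3/4$ for $|p|\le1/(2\sqrt d)$.

Let $\theta\in A$. If $F((1-s)\theta)\le1$, set $t=1-s$ and choose $w$ in the first net within $\zeta$ of $t\theta$. Otherwise $F(t\theta)=1$ for some $t\in(0,1-s)$, and we choose $w$ in the second net within $\zeta$ of $t\theta$. In both cases $w=t\theta+(1-t)p$ with $|p|\le\zeta/s$, so

$$tf(\theta)\ge f(w)-\tfrac34(1-t).$$

In the first case $f(w)\ge-s$, which gives $f(\theta)\ge-7s/3\ge-\eta$. In the second case $f(w)\ge3/4$, which gives $f(\theta)\ge0$. □

For a finite convex $f$ on $\mathbb R^d$, define

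$$f^\epsilon(w)=\max_{\theta\in\Theta_\epsilon}\{w\cdot\theta-f(\theta)\}.$$

This function is convex and $\epsilon$-Lipschitz, and $\partial f^\epsilon(0)$ is the set of minimisers of $f$ on $\Theta_\epsilon$. Given $\eta\in(0,1)$ and $M\ge1$, let $G(n,\epsilon,a)$ be the event

$$|Q_k^\epsilon(z-Y_k)-Q^\epsilon(z)|\le\eta\epsilon a\quad\text{for all }k\ge n\text{ and }|z|\le Ma.\tag{3.1}$$

**LEMMA 3.3.** *Fix* $\eta$ *and* $M$.

(a) $P(G(n,\epsilon,n^{-1/2}))\to1$ *as* $n\to\infty$ *and* $\epsilon\to0$ *in any manner.*

(b) *If* $\liminf n_{j+1}/n_j>1$ *and* $\epsilon_j\to0$, *then almost surely* $G(n_j,\epsilon_j,a_{n_j})$ *holds for all large* $j$.

(c) *We have*

$$\lim_{y\to\infty}\ \limsup_{\epsilon,a\to0}\ a^2\sum_{n\ge y/a^2}\Big[P(G(n,\epsilon,a)^c)+P\Big(\sup_{k\ge n}|Y_k|>a/3\Big)\Big]=0.$$

PROOF. Observe that

$$Q_k(\theta)+Y_k\cdot\theta=Q(\theta)+U_kD_\theta-ED_\theta.$$

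Apply Lemma 3.2, with $\eta/3$ in place of $\eta$ and $h=\epsilon a$, to $F(\theta)=Q(\theta)-z\cdot\theta$ on $\Theta_\epsilon$. Do this for each $z$ in an $(\eta a/3)$-net of $\{|z|\le Ma\}$. We obtain a non-random set of at most $N(d,\eta,M)$ points of $\Theta_\epsilon$. Since $\min F\le0$, each of them satisfies $Q(\theta)\le(M+1)\epsilon a$. By the Lipschitz property, (3.1) holds provided that, at each of these points,

$$\sup_{k\ge n}|U_kD_\theta-ED_\theta|\le\eta\epsilon a/12.\tag{3.2}$$

Consider any symmetric kernel $h$ with $|h|\le2\Lambda$ and $Eh^2\le\sigma^2$. Hoeffding's decomposition reads

$$U_kh-Eh=\frac mk\sum_{i\le k}h_1(X_i)+H_k,$$

where $H_k$ is a reverse martingale with $EH_k^2\le C/k^2$. Here $|h_1(X_1)|\le\Lambda_1:=2E[\Lambda\mid X_1]+2E\Lambda$.

The Fuk–Nagaev inequality [7] bounds the tail at $t$ of a sum of independent centred variables $\zeta_i$ by $2\exp(-ct^2/\sum E\zeta_i^2)+Ct^{-3}\sum E|\zeta_i|^3$. Truncating at $t$ and using Etemadi's maximal inequality, we get

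$$P\Big(\max_{k\le N}\Big|\sum_{i\le k}h_1(X_i)\Big|>t\Big)\le Ce^{-ct^2/(N\sigma^2)}+CN\,E\min(\Lambda_1^3/t^3,1).$$

Truncation shifts the mean by at most $N\sigma^2/t$. This is at most $t/2$, except when $t^2<2N\sigma^2$, in which case the bound is trivial.

Fix $\kappa>0$. Sum this bound over $N=2^{i+1}n$, $t=2^in\kappa a/(2m)$, $i\ge0$, and apply Doob's inequality to $H_k$. With $\psi(u)=\min(u,1/u)$, the result is

$$P\Big(\sup_{k\ge n}|U_kh-Eh|>\kappa a\Big)\le Ce^{-cna^2/\sigma^2}+\frac{C}{na^2}E\Big[\Lambda_1^2\,\psi\Big(\frac{\Lambda_1}{na}\Big)\Big]+\frac{C}{n^2a^2}.\tag{3.3}$$

For (3.2), take $h=D_\theta/\epsilon$ and $\sigma^2=\omega(\epsilon,(M+1)a)$, which tends to zero by Lemma 3.1. Part (a) follows by dominated convergence.

In (b), the first term of (3.3) is eventually at most $C(\log n_j)^{-2}$, which is summable. The other two terms are summable because $n_ja_{n_j}$ grows at least geometrically, so that $\sum_j\psi(u/(n_ja_{n_j}))$ is bounded uniformly in $u$.

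For (c), apply (3.3) also to the coordinates of $g$, using only that $\sigma$ is bounded. Since $\sum_{n\ge N}n^{-1}\psi(u/n)\le C\min(1,u/N)$, the expression in (c) is at most

$$Ce^{-cy}+CE[\Lambda_1^2\min(1,a\Lambda_1/y)]+Ca^2/y.\qquad\square$$

Put $A_\epsilon=\{\rho\ge\epsilon\}$ and $r(\epsilon)=\operatorname{dist}(0,A_\epsilon)$. By (II), $\rho(0)=0$. The function $\rho$ is finite exactly on the interior of the domain of $Q^*$ [17, Theorem 23.4], and it is upper semicontinuous by (R). Hence $A_\epsilon$ is closed, $r(\epsilon)>0$, and $\bar\rho(a)\to0$ as $a\to0$.

If $0\ne z\in K$, then $0$ does not minimise $Q(\theta)-z\cdot\theta$ on $\Theta$, so $\rho(z)>0$. By (IV), it follows that $\bar\rho(a)>0$ for $a>0$ and that $r(\epsilon)\to0$ as $\epsilon\to0$.

Say that a finite convex function $f$ *reaches* $\epsilon$ if on $\Theta$ it has no minimiser, or has one of norm at least $\epsilon$. In that case some minimiser of $f$ on $\Theta_\epsilon$ has norm exactly $\epsilon$. Indeed, if all of them had smaller norm, then by convexity they would be precisely the minimisers on $\Theta$.

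For $\delta,\lambda\in(0,1)$ and a unit vector $v$, let

$$\Gamma_v=\Gamma_v(\delta,\lambda)=\{w:\lambda\le|w|\le1,\ w\cdot v\ge(1-\delta/2)|w|\}.$$

For $z\in A_\epsilon$, choose measurably a unit vector $v(z)$ such that $\epsilon v(z)$ minimises $Q(\theta)-z\cdot\theta$ on $\Theta_\epsilon$.

**LEMMA 3.4.** *Let* $f$ *be finite and convex, and let* $y\in\mathbb R^d$ *satisfy*

$$|f^\epsilon(w)-Q^\epsilon(y+w)|\le\delta\lambda\epsilon a/5\quad\text{for all }|w|\le a.\tag{3.4}$$

(a) *If* $f$ *reaches* $\epsilon$, *then* $\rho>(1-\delta)\epsilon$ *on* $y+a\Gamma_v$ *for some unit vector* $v$.

(b) *If* $z\in A_\epsilon$ *and* $y\in z+a\Gamma_{v(z)}$, *then* $f$ *has no minimiser on* $\Theta$ *of norm at most* $(1-\delta)\epsilon$.

PROOF. (a) Let $\epsilon v$, with $|v|=1$, minimise $f$ on $\Theta_\epsilon$, and let $w\in a\Gamma_v$. If $\theta'\in\Theta_\epsilon$ minimises $Q(\theta)-(y+w)\cdot\theta$, then

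$$\begin{aligned}\theta'\cdot w&\ge Q^\epsilon(y+w)-Q^\epsilon(y)\ge f^\epsilon(w)-f^\epsilon(0)-\tfrac25\delta\epsilon|w|\\ &\ge\epsilon v\cdot w-\tfrac25\delta\epsilon|w|>(1-\delta)\epsilon|w|.\end{aligned}$$

Thus $|\theta'|>(1-\delta)\epsilon$.

(b) Put $w=y-z$. If $\theta'\in\Theta_\epsilon$ minimises $f$, then

$$\begin{aligned}\theta'\cdot w&\ge f^\epsilon(0)-f^\epsilon(-w)\ge Q^\epsilon(z+w)-Q^\epsilon(z)-\tfrac25\delta\epsilon|w|\\ &\ge\epsilon v(z)\cdot w-\tfrac25\delta\epsilon|w|>(1-\delta)\epsilon|w|.\qquad\square\end{aligned}$$

On $G(n,\epsilon,a)$ with $\eta\le\delta\lambda/5$, condition (3.4) holds for $f=Q_k$ and $y=Y_k$ whenever $k\ge n$ and $|Y_k|\le(M-1)a$. Whenever Lemmas 3.3 and 3.4 are combined below, $\eta$ and $M$ are chosen accordingly.

For a closed set $A$, let $T(A)$ be the first time that $B$ hits $A$. Time inversion and scaling give

$$L_\epsilon/t\overset{d}{=}1/T(\sqrt t\,A_\epsilon),\qquad t>0.\tag{3.5}$$

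**LEMMA 3.5.** *Let* $\delta\in(0,1)$ *and* $\gamma\in(0,1/4)$.

(a) *There is a* $\lambda>0$ *such that* $P(T(\Gamma_v(\delta,\lambda))\le\gamma)\ge1-\gamma$ *for every unit vector* $v$.

(b) *For every closed set* $A$, *we have* $P(1-\gamma<T(A)\le1+\gamma)\le2^{3+d/2}\gamma$.

(c) *The variable* $r(\epsilon)^2L_\epsilon$ *is stochastically smaller than* $\max_{t\le1}|B_t|^2$. *Also,* $P(r(\epsilon)^2L_{(1-\delta)\epsilon}\ge y)\to1$ *as* $y\downarrow0$, *uniformly in small* $\epsilon$.

PROOF. (a) By scaling and Blumenthal's zero-one law, $B$ immediately enters every non-empty open cone with vertex $0$. There is a finite family of such cones such that each cone $\{w\cdot v\ge(1-\delta/2)|w|\}$ contains a member. Now let $\lambda\downarrow0$.

(b) Let $E_s$ be the event that $B$ avoids $A$ during $[\frac12+s,1-\gamma+s]$ and hits it during $(1-\gamma+s,1+\gamma+s]$. As $s$ runs through the multiples of $2\gamma$ in $[0,1/4]$, we obtain at least $1/(8\gamma)$ disjoint events. The density of $B_{1/2}$ is at most $2^{d/2}$ times that of $B_{1/2+s}$. So $P(E_0)\le2^{d/2}P(E_s)$ by the Markov property. Sum over $s$, and note that $E_0$ contains the event in question.

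(c) The first assertion follows from (3.5). For the second, take $z\in A_\epsilon$ with $|z|=r(\epsilon)$, and let $v=v(z)$. The function $f(\theta)=Q(\theta)-(z+w)\cdot\theta$ satisfies (3.4) at the point $z+w$ with no error. Lemma 3.4(b) therefore gives

$$A_{(1-\delta)\epsilon}\supset\{z+w:w\ne0,\ w\cdot v\ge(1-\delta/2)|w|\}.$$

After multiplication by $\sqrt y/r(\epsilon)$, this cone has a vertex of norm $\sqrt y$. It then contains $\Gamma_v(\delta/2,\lambda)$ if $\sqrt y\le\delta\lambda/8$. Apply (a) and (3.5). □

We need two standard facts about $Y_n$. By Doob's inequality, the remainder in its Hoeffding decomposition has supremum $O_P(1/n)$ over $k\ge n$, and is $o(n^{-1/2})$ almost surely. Donsker's theorem and time inversion, with Doob's inequality near $s=0$, then give

$$\big(\sqrt n\,Y_{\lceil n/s\rceil}\big)_{0<s\le1}\Rightarrow(B_s)_{0<s\le1}\tag{3.6}$$

in the uniform norm; compare [9, Section 2]. Next, by Strassen's strong approximation for square integrable random vectors [16], on a suitable probability space

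$$nY_n-B_n=o(na_n)\quad\text{almost surely}.\tag{3.7}$$

In particular, $\limsup\|Y_n\|/a_n=1$ almost surely.

PROOF OF THEOREM 2.1. Write $a=n^{-1/2}$, and note that $|\partial\Psi_n|(z)=\rho(az)/\epsilon_n$.

*Sufficiency.* Suppose that $\Psi_n\to\Psi$, with $\Psi$ finite, along a subsequence. We prove (2.1) along that subsequence. Fix $M$, and let $R=1+\max_{|z|\le M}|\partial\Psi|(z)$. By (R), for large $n$ we have $Q^{R\epsilon_n}(az)=Q^*(az)$ for all $|z|\le M$. By Lemma 3.3(a), the convex functions

$$\Phi_n(z)=\frac{Q_n^{R\epsilon_n}(az-Y_n)}{a\epsilon_n}$$

converge to $\Psi$ in probability, uniformly on $|z|\le M$. The minimisers of $Q_n$ on $\Theta_{R\epsilon_n}$ form the set $\epsilon_n\partial\Phi_n(Y_n/a)$.

Let $J\subset\{|z|<M\}$ be a compact set of points at which $\Psi$ is differentiable, and let $\gamma\in(0,1)$. By (R) and compactness, there is a $\gamma'>0$ with the following property. If $\Phi$ is convex and within $\gamma'$ of $\Psi$ on $|z|\le M$, and if $\operatorname{dist}(z,J)<\gamma'$, then $|z|<M$ and $\partial\Phi(z)\cup\partial\Psi(z)$ has diameter at most $\gamma$.

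When this applies to $\Phi_n$ and $z=Y_n/a$, all minimisers of $Q_n$ on $\Theta_{R\epsilon_n}$ have norm less than $R\epsilon_n$. They are then precisely the minimisers on $\Theta$. Since $Y_n/a\Rightarrow B_1$,

$$\liminf P\big(|\theta_n/\epsilon_n-\nabla\Psi(Y_n/a)|\le\gamma\big)\ge P(B_1\in J).$$

As $\Psi$ is differentiable almost everywhere, the right side can be made arbitrarily close to one. This proves (2.1). The map $\nabla\Psi$ is continuous at points of differentiability, so $\theta_n/\epsilon_n\Rightarrow\nabla\Psi(B_1)$.

*Necessity.* Suppose that $\theta_n/\epsilon_n\Rightarrow\xi$. Fix $M$, and let $\epsilon_n'=\max_{|z|\le Ma}\rho(z)$, attained at $z_n$. Then $0<\epsilon_n'\to0$. Take $\delta=\lambda=1/2$, and define $v(z_n)$ at the level $\epsilon_n'$.

The set $z_n/a+\Gamma_{v(z_n)}$ contains a ball of fixed radius with bounded centre. Because $\Sigma$ is positive definite, $Y_n/a$ lies in this set with probability bounded away from zero for large $n$. Lemmas 3.3(a) and 3.4(b) give

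$$\liminf P(|\theta_n|>\epsilon_n'/2)>0.$$

Tightness of $\theta_n/\epsilon_n$ now forces $\epsilon_n'=O(\epsilon_n)$. So the functions $\Psi_n$, which vanish at $0$, are eventually equi-Lipschitz on each ball. Every subsequence therefore has a further subsequence with a finite convex limit $\Psi$. By the first part, $\nabla\Psi(B_1)$ has the law of $\xi$.

McCann's theorem [14] states that if $\mu,\nu$ are probability measures on $\mathbb R^d$ and $\mu$ is absolutely continuous, then the gradient of a convex function carrying $\mu$ to $\nu$ is unique $\mu$-almost everywhere. No moments are required. Thus $\nabla\Psi$ is determined Lebesgue almost everywhere, and $\Psi(0)=0$ determines $\Psi$. All subsequential limits coincide. This proves necessity and completes (i).

*Part* (ii). We have the identity

$$\frac{\epsilon_k}{\epsilon_n}\Psi_k(z)=\sqrt{k/n}\;\Psi_n\big(z\sqrt{n/k}\big).$$

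Let $k/n\to t$. The function $\Psi$ is convex, non-negative, zero at $0$ and not identically zero. Hence $\Psi(z)$ and $\Psi(z/\sqrt t)$ are both positive for some $z$. It follows that $\epsilon_k/\epsilon_n$ has a limit $c(t)\in(0,\infty)$, and that

$$c(t)\Psi(z)=\sqrt t\,\Psi(z/\sqrt t)\quad\text{for all }z.$$

So $c$ is continuous and multiplicative. Therefore $c(t)=t^{-\beta/2}$ for some $\beta$, and $\Psi$ is homogeneous of degree $1+\beta$. Convexity gives $\beta\ge0$. The gradient of $\Psi$ is locally bounded, homogeneous of degree $\beta$ and non-zero on a set of positive measure. Thus $\xi$ is unbounded exactly when $\beta>0$.

*The converse.* Take $m=1$, $\Theta=\mathbb R^d$, $X_1\sim N(0,\Sigma)$ and $q(\theta,x)=Q(\theta)-x\cdot\theta$. If $\beta>0$, let $Q$ be the conjugate of $\Psi(z)+|z|^{2+\beta}$, and let $\epsilon_n=n^{-\beta/2}$. If $\beta=0$, let $Q$ be the conjugate of $\chi(\Psi(z))+|z|^2$, and let $\epsilon_n=2/\log n$. Here $\chi$ is convex and increasing, with $\chi(t)=t/\log(1/t)$ near $0$.

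In both cases $Q^*$ is superlinear, positive away from $0$, and $o(|z|)$ at $0$. Hence $Q$ is finite, differentiable at $0$, and uniquely minimised there. Conditions (I)–(IV) hold, and $\Psi_n\to\Psi$. □

PROOF OF THEOREM 2.2. (i) Choose $\lambda\in(0,1/4)$ such that $\|\lambda v\|\le\delta/4$ for all unit vectors $v$.

For the upper bound, take $n_j=\lceil t^j\rceil$, with $t>1$ so close to one that $(1+\delta/2)a_{n_j}\le(1+\delta)a_n$ for $n_j\le n<n_{j+1}$ and large $j$. Put $a=a_{n_j}$ and $\epsilon=(1+\delta)\bar\rho((1+\delta/2)a)$. Almost surely, for large $j$, the event $G(n_j,\epsilon,a)$ holds and $\|Y_n\|\le(1+\delta/4)a$ for all $n\ge n_j$.

Suppose that $|\theta_n|>\epsilon$ for such an $n$. Lemma 3.4(a), with $\delta/2$ in place of $\delta$, gives a unit vector $v$ with

$$\rho(Y_n+a\lambda v)>(1-\delta/2)\epsilon\ge\bar\rho((1+\delta/2)a).$$

This is impossible, since $\|Y_n+a\lambda v\|\le(1+\delta/2)a$. The upper bound follows.

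For the lower bound, take $n_j=j^j$ and $a=a_{n_j}$. Let $z_j$ attain the maximum $\epsilon=\bar\rho((1-\delta)a)$, and define $v(z_j)$ at this level. Put $x_j=z_j/a+2\lambda v(z_j)$. Then $\|x_j\|\le1-\delta/2$, and $z_j/a+\Gamma_{v(z_j)}$ contains a ball about $x_j$ whose radius $\zeta$ does not depend on $j$. The events

$$\left|\frac{B_{n_j}-B_{n_{j-1}}}{n_ja}-x_j\right|\le\frac\zeta2$$

are independent. The normal vector here has covariance $(1+o(1))\Sigma/(2\log\log n_j)$. For large $j$, the probability of the event is therefore at least

$$\tfrac12\exp\{-(1+o(1))\|x_j\|^2\log\log n_j\}\ge\tfrac12(j\log j)^{-(1-\delta/2)}.$$

So infinitely many of these events occur. Since $B_{n_{j-1}}=o(n_ja)$ almost surely, (3.7) shows that $Y_{n_j}\in z_j+a\Gamma_{v(z_j)}$ infinitely often. Lemmas 3.3(b) and 3.4(b) now give $|\theta_{n_j}|>(1-\delta)\epsilon$ infinitely often.

(ii) Let $\kappa=\max_{\|z\|\le1}|\partial\Psi|(z)$ and $k=\lceil a_n^{-2}\rceil$. For $c>0$, we claim that

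$$\frac{\bar\rho(ca_n)}{b_n}=\max_{\|z\|\le ca_n\sqrt k}|\partial\Psi_k|(z)\to c^\beta\kappa.$$

By (R), the upper limit is at most $c^\beta\kappa$. Also by (R), the lower limit is at least the supremum of $|\nabla\Psi|$ over the points of differentiability in $\|z\|<c$. That supremum is a Lipschitz constant on this open set, so it bounds every subgradient there. By homogeneity it equals $c^\beta\kappa$. The claim follows, and (i) gives the stated upper limit on letting $\delta\downarrow0$.

Now let $\Psi$ be differentiable. For $2^j\le n<2^{j+1}$, put $a=a_{2^j}$ and $b=b_{2^j}$. Then $Q^*(az)/(ab)\to\Psi(z)$. Choose $M$ so that almost surely $|Y_n|/a\le M-1$ eventually, and choose $R$ as in the proof of Theorem 2.1. By Lemma 3.3(b), almost surely

$$Q_n^{Rb}(az-Y_n)/(ab)\to\Psi(z)\quad\text{uniformly on }|z|\le M.$$

As in that proof, (R) yields $\theta_n/b-\nabla\Psi(Y_n/a)\to0$. Finally, $\nabla\Psi(Y_n/a)=(a_n/a)^\beta\nabla\Psi(Y_n/a_n)$, and $b(a_n/a)^\beta/b_n\to1$ by Theorem 2.1(ii). □

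PROOF OF THEOREM 2.3. (i) We first show that, for each $\delta\in(0,1)$ and as $\epsilon\to0$,

$$P(\tau_\epsilon\ge n)\le P(L_{(1-\delta)\epsilon}\ge n)+o(1),\tag{3.8}$$

$$P(L_\epsilon\ge n)\le P(\tau_{(1-\delta)\epsilon}\ge n)+o(1),\tag{3.9}$$

uniformly in $n\ge1$.

Fix $\gamma\in(0,1/4)$ and take $\lambda$ from Lemma 3.5(a). Put $\eta=\delta\lambda/10$, and choose $M$ with $P(\max_{s\le1}|B_s|>M-2)\le\gamma$. Write $a=n^{-1/2}$ and $k(s)=\lceil n/s\rceil$. By (3.6), for each $n$ we may couple the observations with $B$ so that $\sup_{0<s\le1}|Y_{k(s)}/a-B_s|\to0$ in probability.

Let $E$ be the event that this supremum is at most $\eta$, that $\max_{s\le1}|B_s|\le M-2$, and that $G(n,\epsilon,a)$ holds. There is an $n_0$ such that $P(E)\ge1-2\gamma$ for all $n\ge n_0$ and all small $\epsilon$. Since $Q^\epsilon$ is $\epsilon$-Lipschitz, condition (3.4) holds on $E$ with

$$f=Q_{k(s)},\qquad y=aB_s,\qquad\text{for every }s\in(0,1].$$

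Let $A=A_{(1-\delta)\epsilon}/a$. Let $J$ be the closed, non-random set of all $x$ such that $x+\Gamma_v\subset A$ for some unit vector $v$. On $E\cap\{\tau_\epsilon\ge n\}$, some $Q_{k(s)}$ reaches $\epsilon$, so $B_s\in J$ by Lemma 3.4(a). Brownian motion started anywhere in $J$ hits $A$ within time $\gamma$ with probability at least $1-\gamma$. By the strong Markov property, Lemma 3.5(b) and (3.5),

$$\begin{aligned}P(\tau_\epsilon\ge n)&\le P(T(J)\le1)+2\gamma\le P(T(A)\le1+\gamma)+3\gamma\\ &\le P(L_{(1-\delta)\epsilon}\ge n)+C\gamma.\end{aligned}$$

For the other direction, let $T=T(A_\epsilon/a)$. On $\{T\le1-\gamma\}$, put $z=aB_T\in A_\epsilon$. Given the path of $B$ up to $T$, with probability at least $1-\gamma$ there is an $s\in(T,1]$ with $aB_s\in z+a\Gamma_{v(z)}$. If $E$ also occurs, Lemma 3.4(b) gives $|\theta_{k(s)}|>(1-\delta)\epsilon$. Hence

$$P(\tau_{(1-\delta)\epsilon}\ge n)\ge P(T\le1-\gamma)-3\gamma\ge P(L_\epsilon\ge n)-C\gamma.$$

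It remains to cover $n<n_0$. Since $r(\epsilon)\to0$, Lemma 3.5(c) gives $P(L_\epsilon\ge n_0)\to1$. The last display then gives $P(\tau_{(1-\delta)\epsilon}\ge n_0)\ge1-C\gamma$ for small $\epsilon$. So both bounds extend to $n<n_0$. As $C$ depends only on $d$ and $\gamma$ is arbitrary, (3.8) and (3.9) follow.

We turn to the means. Put $\epsilon'=(1-\delta)\epsilon$, $\epsilon''=(1-\delta)^2\epsilon$ and $r=r(\epsilon')$. Take $\lambda=1/3$ and $M=2$. On the event

$$G(n,\epsilon,r)\cap\Big\{\sup_{k\ge n}|Y_k|\le r/3\Big\}$$

we have $\tau_\epsilon<n$. Otherwise Lemma 3.4(a) would place a point $Y_k+rv/3$, of norm at most $2r/3$, in $A_{\epsilon'}$. Use this and Lemma 3.3(c) for $n\ge y/r^2$, use (3.8) for $n<y/r^2$, and let $y$ be large. We obtain

$$E\tau_\epsilon\le EL_{\epsilon'}+o(r^{-2}).$$

Lemma 3.5(c) gives $cr^{-2}\le EL_{\epsilon''}<\infty$. Therefore $E\tau_\epsilon\le(1+o(1))EL_{\epsilon''}$.

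Similarly, $r(\epsilon)^2L_\epsilon$ is uniformly integrable by Lemma 3.5(c), so (3.9) gives

$$EL_\epsilon\le E\tau_{\epsilon'}+o(r(\epsilon)^{-2}).$$

Lemma 3.5(c), together with (3.9) at the level $\epsilon'$, gives $E\tau_{\epsilon''}\ge cr(\epsilon)^{-2}$. Therefore $EL_\epsilon\le(1+o(1))E\tau_{\epsilon''}$. Since $\delta$ is arbitrary and both last passage times are monotone in $\epsilon$, this proves (i).

(ii) Write $n=n(\epsilon)$. By Theorem 2.1(ii), $\epsilon_{n-1}/\epsilon_n\to1$, so $\epsilon/\epsilon_n\to1$. Fix $c>0$. By (3.5), $L_{c\epsilon}/n$ has the law of $1/T_\epsilon$, where

$$T_\epsilon=T(\{|\partial\Psi_n|\ge c\epsilon/\epsilon_n\}).$$

Let $T^c=T(\{|\partial\Psi|\ge c\})$. By (R) and the continuity of $B$, we have $\liminf T_\epsilon\ge T^c$.

Take $c'>c$ and suppose that $T^{c'}<\infty$. At the point $x=B_{T^{c'}}$, the function $\Psi$ has a subgradient $u$ with $|u|\ge c'$. By monotonicity, every $u'\in\partial\Psi(x+w)$ satisfies $u'\cdot w\ge u\cdot w$. Hence all subgradients have norm greater than $c$ throughout the open cone $\{x+w:u\cdot w>c|w|\}$. Almost surely, $B$ enters this cone immediately after $T^{c'}$. At each point of the cone, (R) gives $|\partial\Psi_n|\ge c\epsilon/\epsilon_n$ for small $\epsilon$. Thus $\limsup T_\epsilon\le T^{c'}$ almost surely.

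By homogeneity and Brownian scaling, $1/T^c$ has the law of $c^{-2/\beta}L$. Letting $c'\downarrow c$, we conclude that

$$L_{c\epsilon}/n(\epsilon)\Rightarrow c^{-2/\beta}L.$$

Since $\beta>0$, we have $\partial\Psi(0)=\{0\}$. By (R), $\sqrt n\,r(c\epsilon)$ stays bounded away from zero. Lemma 3.5(c) then makes $L_{c\epsilon}/n(\epsilon)$ uniformly integrable, so its mean tends to $c^{-2/\beta}EL<\infty$. Also $EL>0$, because $\Psi$ is not identically zero. Apply (i) with $c=1\pm\delta$, and let $\delta\downarrow0$. □

PROOF OF PROPOSITION 2.1. Let $z_j=2^{-j}$ for $j\ge10$. Choose a continuous $\varphi$ that equals $\sqrt{z_j}$ on $I_j=\{t:|t-z_j|\le z_j/j\}$, lies between $0$ and $\sqrt{z_j}$ on the concentric interval of twice the length, and vanishes outside these larger intervals. Let $Q$ be the convex envelope of

$$F(s,t)=t^2/2+(s-\varphi(t))^2.$$

Put $q((s,t),x)=Q(s,t)-xt$, and let the $X_i$ be standard normal.

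The function $F$ is continuous and superlinear, and $F(s,t)-xt$ has the unique minimiser $(\varphi(x),x)$. This point is therefore also the unique minimiser of $Q(s,t)-xt$. Hence $\theta_0=0$ and

$$\theta_n=(\varphi(\bar X_n),\bar X_n).$$

Conditions (I)–(III) hold, and $V=\operatorname{diag}(0,1)$. Also $(0,-1)\in K$, since $0\le Q(0,t)\le t^2/2$ for $t<0$.

The support of $\varphi$ has Lebesgue density zero at the origin. Thus $P(\varphi(\bar X_n)\ne0)\to0$, and $\sqrt n\,\theta_n\Rightarrow(0,X_1)$.

Given a small $\epsilon$, choose $j$ with $\epsilon^2<z_j\le2\epsilon^2$, and let $n=\lceil\epsilon^{-3}\rceil$. Since $\sqrt n\,z_j\to0$, the scalar case of (3.6) shows that, with probability tending to one, $\bar X_k>z_j$ for some $k\ge n$. Moreover, $\bar X_k\to0$ almost surely, and

$$\sup_{k\ge n}|\bar X_{k+1}-\bar X_k|=O_P(n^{-1}\log n)=o_P(z_j/j).$$

So, with probability tending to one, $\bar X_k\in I_j$ for some $k\ge n$. At that time $|\theta_k|\ge\sqrt{z_j}>\epsilon$. □
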